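# A Short Correctness Proof for the Total Conditioning Algorithm

Claude

*Autonomous unpublished manuscript*

Technical Report, January 2027

**Abstract.** We give a short proof that the Total Conditioning (TC) algorithm of Pellet and Elisseeff returns the completed partially directed acyclic graph (CPDAG) of a DAG-isomorphic Gaussian distribution. The proof includes the completeness of the orientation rules, which the original argument takes from the literature. We obtain it by moving a V-structure along undirected edges, with no analysis of how each arrow was derived and no join trees or chain graphs. We also show that a lemma of the original proof is false, and that the printed pseudocode departs in two harmful ways from the algorithm as defined in the text. The theorem holds in full for the algorithm so defined.

## 1 Introduction

Conditional independence determines a causal directed acyclic graph (DAG) only up to Markov equivalence. A structure learning algorithm is therefore correct when it finds the true adjacencies and directs exactly those edges on which all equivalent DAGs agree. This is the guarantee of IC (Pearl and Verma, 1991) and PC (Spirtes *et al.*, 1993). Its hardest part, that the final orientation rules miss nothing, is due to Meek (1995).

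In a technical report that we call PE, Pellet and Elisseeff introduce TC and state the same guarantee for it (PE, Theorem A.5). TC builds the moral graph, removes its spurious links while orienting edges toward "collider sets," and then propagates the orientations. The proof in PE describes the collider sets exactly and refers to earlier work for the propagation.

This report simplifies both parts. The collider sets need no exact description: it is enough that they contain every common child and no parent. The propagation step comes down to two local observations and a short induction. The whole argument has three lemmas and uses no result of PE.

Section 2 fixes the notation and the two standard facts that we assume. Section 3 states the algorithm and the result. We compare the proof with earlier ones in section 4 and conclude in section 5. The proof is in appendix A. Appendix B is a supplement on the search routine used to implement TC.

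## 2 Background

We recall how independence is read from a graph, and then how it is tested.

### 2.1 Graphs and Equivalence

All graphs have a finite node set $\mathbf V$. Every node counts as its own ancestor and descendant. An interior node of a path is a *collider* if both path edges point into it. A *V-structure* is a triple $X\to Z\leftarrow Y$ with $X,Y$ nonadjacent. The *skeleton* of a graph is obtained by forgetting directions.

**Definition 2.1 (Separator)** *A path in a DAG is* open *given $\mathbf S$ if each of its colliders has a descendant in $\mathbf S$ and none of its other interior nodes is in $\mathbf S$. A set $\mathbf S\subseteq\mathbf V\setminus\{X,Y\}$ is a* separator *for $X,Y$ if no path between them is open given $\mathbf S$.*

**Definition 2.2 (CPDAG)** *Two DAGs are* (Markov) equivalent *if every pair of nodes has the same separators in both. An arc of a DAG is* compelled *if it belongs to every equivalent DAG. The* CPDAG *keeps the compelled arcs and leaves the other edges undirected.*

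**Fact 2.3 (Verma and Pearl, 1990)** *Two DAGs are equivalent if and only if they have the same skeleton and the same V-structures.*

### 2.2 Partial Correlation

**Fact 2.4 (see Baba *et al.*, 2004)** *In a nonsingular multivariate Gaussian distribution, the partial correlation $\rho_{XY\cdot\mathbf S}$ is zero if and only if $X$ and $Y$ are independent given $\mathbf S$.*

Our setting is that of PE. The distribution is Gaussian, and nonsingular since TC inverts the correlation matrix. The causal DAG $\mathcal G_0$ is a *perfect map*: its separators describe exactly the conditional independencies. Hence

$$\rho_{XY\cdot\mathbf S}=0\iff \mathbf S\text{ is a separator for }X,Y\text{ in }\mathcal G_0. \tag{1}$$

As in PE, correctness refers to exact tests. Only finitely many different tests exist, so if each errs with probability tending to zero as the sample grows, the same is true of TC.

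## 3 Correctness of Total Conditioning

We first state the algorithm to which the theorem of PE refers. We then explain where its original proof and its pseudocode need repair.

### 3.1 TC Algorithm

Let $\mathbf{Tri}(X-Y)$ be the set of nodes linked to both $X$ and $Y$. For a separator $\mathbf S$ of $X,Y$, put

$$\mathbf{Col}(\mathbf S)=\{Z\in\mathbf{Tri}(X-Y)\setminus\mathbf S \;:\; \rho_{XY\cdot\mathbf S\cup\{Z\}}\neq0\}. \tag{2}$$

TC has three steps.

1. Link $X$ and $Y$ whenever $\rho_{XY\cdot\mathbf V\setminus\{X,Y\}}\ne0$.
2. Visit each link $X-Y$, whether or not it has acquired an arrowhead. If it lies in a triangle, look for a set $\mathbf S$ with $\rho_{XY\cdot\mathbf S}=0$. If there is one, delete the link and orient $X\to Z\leftarrow Y$ for all $Z\in\mathbf{Col}(\mathbf S)$.
3. As long as possible, turn an undirected edge $X-Y$ into $X\to Y$ by one of these rules:
   - **R1:** there is an arrow $Z\to X$ with $Z,Y$ nonadjacent;
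   - **R2:** there is a directed path from $X$ to $Y$;
   - **R3:** there are nonadjacent $Z,W$ with $X-Z\to Y$ and $X-W\to Y$.

The *collider set* of PE (Definition 3.1) is a largest set of the form $\mathbf{Col}(\mathbf S)$. We allow any separator, so their choice is included. The links may be visited in any order. Triangles may be read in the graph of Step 1 or in the current graph, and a deleted link is never restored. The nonadjacency in R1 is left implicit in PE.

Theorem A.4 shows that **every such run returns the CPDAG of $\mathcal G_0$**.

### 3.2 Collider Sets and the Pseudocode

The following examples are not needed for the proof. Each DAG in them is a perfect map of a Gaussian distribution with generic coefficients (Spirtes *et al.*, 1993).

Lemma A.4 of PE asserts that the collider set consists of the common children of $X$ and $Y$. This is false. In the DAG

$$X\to W\leftarrow Y,\qquad W\to Z\leftarrow Y,\qquad X\to C\leftarrow Z,$$

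Step 1 gives $\mathbf{Tri}(X-Y)=\mathbf{Col}(\emptyset)=\{W,Z\}$, although $Z$ is not a child of $X$. TC is unharmed, because the arrow $X\to Z$ falls on a link that will be deleted.

The pseudocode (PE, Algorithms 3 and 4) differs from the collider set definition in two ways, and either can make its output wrong.

*It omits the dependence test in (2).* It orients toward all of $\mathbf{Tri}(X-Y)\setminus\mathbf S$. Take $X\to C\leftarrow Z\to Y\to W\leftarrow X$, and try small subsets first. Whichever of the spurious links $X-Y$ and $X-Z$ is visited first, the search returns $\emptyset$ and the edge between $Y$ and $Z$ receives a direction. That edge is not compelled.

*It restricts its search using the partly processed graph, rather than the moral graph.* Take $X\to C\leftarrow Z\to C'\leftarrow Y$, $X\to W\leftarrow Y$ and $U\to W$. Visit $X-Z$, $Y-Z$, $X-U$, $Y-U$ and then $X-Y$. By then $\mathbf{Tri}(X-Y)=\{W\}$, and all edges at $W$ point into it. The search therefore keeps $C$ and $C'$ in every conditioning set, and the spurious link $X-Y$ survives.

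With the test restored and the search run on the graph of Step 1, the pseudocode is an instance of section 3.1 (Proposition B.1), and is therefore correct.

## 4 Discussion

The proof in PE uses three lemmas and a corollary for Steps 1 and 2, and needs the theorem of Meek (1995) for Step 3. Meek's proof takes five more lemmas. It first shows that $A\to B-B'$ forces $A\to B'$, by a minimal counterexample with four cases for the origin of the arrow $A\to B$. It then establishes chordality, invokes the existence of join trees, and builds orderings from them. Later treatments (Andersson *et al.*, 1997; Hauser and Bühlmann, 2012) use graph search in place of join trees, but go through a characterization of the CPDAG as a chain graph with chordal components.

Our main simplification is that only one of Meek's four cases is needed, the one for V-structures. We allow arrows inside an undirected component and reorient them together with its other edges. The origin of an arrow then never matters. This also covers, at no cost, the arrows outside V-structures that TC may draw before Step 3. We do not know of an earlier proof along these lines.

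Several ingredients are known, and we prove them to keep the argument self-contained.

- Step 1 and Proposition B.1 are instances of moralization (Lauritzen *et al.*, 1990).
- Lemma A.1 and its rerouting argument are a special case of Claassen and Heskes (2011, Lemma 2), who credit earlier work of Spirtes and coauthors.
- Lemma A.2 is classical. It is usually derived from lexicographic breadth-first search (Rose *et al.*, 1976; see Wienöbst *et al.*, 2021).
- Components with internal arrows are the buckets of Perković (2020) and the B-components of Fang *et al.* (2022). Theorem 1 of the latter contains the counterpart of claim (i) in Lemma A.3.

The journal version of PE (Pellet and Elisseeff, 2008) treats general faithful distributions. As we recall it, that version also postpones all changes to the graph until the searches are over, so the idea of searching in the unmodified moral graph belongs to it.

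## 5 Conclusion

TC is correct because Step 2 draws all V-structures and leaves only compelled arrows, and because every edge that Step 3 leaves undirected can be reversed by reordering its component. Gaussianity enters only through (1). The same proof thus applies to any DAG-isomorphic distribution with an exact test of conditional independence.

## A Appendix: Correctness Proofs

**Lemma A.1** *In a DAG, if $\mathbf S$ is a separator for $X,Y$ and $Z$ is a parent of $Y$, then $\mathbf S\cup\{Z\}$ is also a separator for $X,Y$.*

*Proof.* Suppose a path $\pi$ from $X$ to $Y$ is open given $\mathbf S\cup\{Z\}$. It is not open given $\mathbf S$, so it has a first collider $W$ with no descendant in $\mathbf S$. Then $Z$ is a descendant of $W$. Hence there is a directed path $\sigma$ from $W$ to $Y$, and it avoids $\mathbf S$. Follow $\pi$ from $X$ until it first meets $\sigma$, and then follow $\sigma$. This path is open given $\mathbf S$, a contradiction. □

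A *clique* is a set of pairwise adjacent nodes. An ordering of the nodes of an undirected graph is *perfect* if the earlier neighbors of each node form a clique.

**Lemma A.2** *If a graph has a perfect ordering, then any clique $\mathbf K$, listed in any order, begins a perfect ordering.*

*Proof.* We use induction on the number of nodes, the empty graph being trivial. Remove the last node $T$ of a perfect ordering. Its neighbors form a clique $\mathbf N$.

If $T\notin\mathbf K$, order the remaining graph perfectly starting with $\mathbf K$, and append $T$.

If $T\in\mathbf K$, order the remaining graph perfectly starting with $\mathbf N$, and insert $T$ just after $\mathbf N$. No later node is adjacent to $T$, so this ordering is perfect. It starts with the clique $\mathbf N\cup\{T\}\supseteq\mathbf K$, which we may permute freely. □

**Lemma A.3** *Let $\mathcal H$ arise from a DAG $\mathcal G$ by making some edges undirected, none of them in a V-structure. If none of R1–R3 applies to $\mathcal H$, then none of these edges is compelled.*

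*Proof.* Fix an undirected edge $X-Y$, and let $\mathbf C$ be the set of nodes reachable from $X$ along undirected edges. In $\mathcal H$,

$$A\to B-B'\quad\Longrightarrow\quad A\to B'\ \text{ or }\ A-B', \tag{3}$$

since R1 would apply if $A,B'$ were nonadjacent, and R2 would apply if $B'\to A$. This has two consequences.

(i) *A node $A\notin\mathbf C$ that is a parent of one node of $\mathbf C$ is a parent of all of them.* No undirected edge joins $A$ to $\mathbf C$, so (3) carries the arrow from $A$ along every undirected edge of $\mathbf C$.

(ii) *No V-structure lies within $\mathbf C$.* Let $A\to B\leftarrow A'$ be a V-structure with $B\in\mathbf C$, and let $B-B'$ be undirected. By (3), each of $A,A'$ has an edge to $B'$ that is undirected or points into $B'$. If both are undirected, R3 applies to $B'-B$. If just one is, R1 applies to it. So $A\to B'\leftarrow A'$ is again a V-structure. Repeating this, $A$ is a parent of every node of $\mathbf C$, and hence $A\notin\mathbf C$.

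By (ii), a topological ordering of $\mathcal G$ restricts to a perfect ordering of the skeleton on $\mathbf C$. Lemma A.2 gives another perfect ordering in which $X$ and $Y$ come in the opposite order. Direct all edges within $\mathbf C$ from earlier to later in the new ordering, and keep the other arcs of $\mathcal G$. Call the result $\mathcal G'$.

The graph $\mathcal G'$ is acyclic. A directed cycle can neither stay within $\mathbf C$ nor avoid it. It would therefore leave $\mathbf C$ at some node $B$ and next return from some node $A\notin\mathbf C$. Its segment from $B$ to $A$ lies in $\mathcal G$, and so does $A\to B$ by (i). This is a cycle in $\mathcal G$, which is impossible.

In neither DAG does a V-structure $A\to B\leftarrow A'$ have $B,A'\in\mathbf C$. Indeed, $A$ and $A'$ would be adjacent, by perfectness if $A\in\mathbf C$ and by (i) otherwise. The two DAGs differ only on edges within $\mathbf C$, so they have the same V-structures. By Fact 2.3 they are equivalent, and they disagree on $X-Y$. □

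**Theorem A.4** *For a nonsingular multivariate Gaussian distribution with perfect map $\mathcal G_0$, TC returns the CPDAG of $\mathcal G_0$.*

*Proof.* By (1), every test is a test for a separator.

*Step 1.* Given all nodes other than its endpoints, a path is open exactly when all its interior nodes are colliders. Two consecutive nodes cannot both be colliders. So Step 1 finds the true edges, together with a spurious link for each nonadjacent pair that has a common child.

*Step 2.* The ends of a true edge have no separator, so the edge stays. A spurious link $X-Y$ forms a triangle with two true edges. Name its ends so that $X$ is not a descendant of $Y$. Then the parents of $Y$ form a separator. Indeed, a path from $Y$ to $X$ either starts through a parent, which is a non-collider, or has a first collider that is a proper descendant of $Y$ and so has no descendant among the parents. Thus exactly the spurious links are deleted.

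Let $\mathbf S$ be the separator used to delete $X-Y$. For a common child $W$, the path $X\to W\leftarrow Y$ is open given any set containing $W$. Hence $W\notin\mathbf S$ and $W\in\mathbf{Col}(\mathbf S)$, so every V-structure is drawn. By Lemma A.1, no member of $\mathbf{Col}(\mathbf S)$ is a parent of $X$ or $Y$ in any DAG equivalent to $\mathcal G_0$. These DAGs share one skeleton, so every arrow drawn on a true edge is compelled.

*Step 3.* All arrows remain compelled. Otherwise, consider the first time a rule draws $X\to Y$ although some equivalent DAG has $Y\to X$. For R2, that DAG has a cycle. For R1, it has the V-structure $Z\to X\leftarrow Y$. For R3, acyclicity gives it the V-structure $Z\to X\leftarrow W$. By Fact 2.3, either V-structure belongs to $\mathcal G_0$ and was drawn in Step 2. Yet it uses an edge that is still undirected, a contradiction.

Each application of a rule directs one more edge, so Step 3 stops. By Lemma A.3, no edge left undirected is compelled. The output is therefore the CPDAG. □

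## B Appendix: The Restricted Search

Algorithm 4 of PE looks for a separator near $X$ and $Y$. In the graph of Step 1, let $\mathbf N$ be the set of nodes other than $X,Y$ linked to at least one of them. Write $\mathbf{Tri}=\mathbf{Tri}(X-Y)$ and $\mathbf B=\mathbf N\setminus\mathbf{Tri}$.

For each $\mathbf T\subseteq\mathbf{Tri}$, the search forms the set $\mathbf D$ of nodes of $\mathbf B$ that are possible descendants of $\mathbf{Tri}\setminus\mathbf T$. It then tests $(\mathbf B\setminus\mathbf D)\cup\mathbf T'\cup\mathbf T$ for each $\mathbf T'\subseteq\mathbf D$. We use only that true descendants count as possible ones.

**Proposition B.1** *If $X,Y$ are nonadjacent in $\mathcal G_0$, this search finds a separator.*

*Proof.* Let $\Delta$ be the set of descendants of common children of $X$ and $Y$. It contains neither $X$ nor $Y$. For $\mathbf T=\mathbf{Tri}\setminus\Delta$ we have $\mathbf B\cap\Delta\subseteq\mathbf D$, so the choice $\mathbf T'=\mathbf D\setminus\Delta$ tests $\mathbf S=\mathbf N\setminus\Delta$.

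Suppose a path $X,U,U',\dots$ ending at $Y$ is open given $\mathbf S$. Each of its nodes is an ancestor of an endpoint or of a collider, and so has a descendant outside $\Delta$. The path therefore avoids $\Delta$. Thus $U\in\mathbf S$, and $U$ must be a collider $X\to U\leftarrow U'$. As $U\notin\Delta$, we have $U'\neq Y$. But $U'$ shares a child with $X$, so it is a non-collider in $\mathbf S$, a contradiction. □

## Bibliography

S. A. Andersson, D. Madigan and M. D. Perlman, 1997. *A characterization of Markov equivalence classes for acyclic digraphs*. Annals of Statistics, 25(2):505–541

K. Baba, R. Shibata and M. Sibuya, 2004. *Partial correlation and conditional correlation as measures of conditional independence*. Australian & New Zealand Journal of Statistics, 46(4)

T. Claassen and T. Heskes, 2011. *A logical characterization of constraint-based causal discovery*. In *Proc. of UAI*. arXiv:1202.3711

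Z. Fang, R. Zhao, Y. Liu and Y. He, 2022. *On the representation of causal background knowledge and its applications in causal inference*. arXiv:2207.05067

A. Hauser and P. Bühlmann, 2012. *Characterization and greedy learning of interventional Markov equivalence classes of directed acyclic graphs*. Journal of Machine Learning Research, 13. arXiv:1104.2808

S. L. Lauritzen, A. P. Dawid, B. N. Larsen and H.-G. Leimer, 1990. *Independence properties of directed Markov fields*. Networks, 20

C. Meek, 1995. *Causal inference and causal explanation with background knowledge*. In *Proc. of UAI*. arXiv:1302.4972

J. Pearl and T. Verma, 1991. *A theory of inferred causation*. In *Proc. of KR*, pp. 441–452

J.-P. Pellet and A. Elisseeff (PE). *Partial correlation- and regression-based approaches to causal structure learning*. Technical report, IBM Research

J.-P. Pellet and A. Elisseeff, 2008. *Using Markov blankets for causal structure learning*. Journal of Machine Learning Research, 9:1295–1342

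E. Perković, 2020. *Identifying causal effects in maximally oriented partially directed acyclic graphs*. In *Proc. of UAI*. arXiv:1910.02997

D. J. Rose, R. E. Tarjan and G. S. Lueker, 1976. *Algorithmic aspects of vertex elimination on graphs*. SIAM Journal on Computing, 5(2)

P. Spirtes, C. Glymour and R. Scheines, 1993. *Causation, Prediction, and Search*. Springer

T. Verma and J. Pearl, 1990. *Equivalence and synthesis of causal models*. In *Proc. of UAI*, pp. 220–227

M. Wienöbst, M. Bannach and M. Liśkiewicz, 2021. *Polynomial-time algorithms for counting and sampling Markov equivalent DAGs*. In *Proc. of AAAI*. arXiv:2012.09679
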